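# Estimating the Hurst parameter when the smoothing kernel is unknown

Claude

*Autonomous unpublished manuscript*

**Abstract**

A fractional Brownian motion with parameter $0<H<1$ is convolved at scale $\varepsilon$ with a square-integrable probability density $\varphi$. The increments of the result are recorded on $[0,1]$, continuously, without noise and up to an unknown factor. Only $\varepsilon$ and an interval of length $a$ containing the support of $\varphi$ are known. We compute the semiparametric information on $H$ in closed form, at every kernel, and construct an estimator that attains it without knowing $\varphi$. The minimax quadratic risk is equivalent to $a\varepsilon$ as $\varepsilon\to0$. In contrast, two records of one trajectory, at known scales $\varepsilon$ and $c\varepsilon$ with $c>1$, determine both $H$ and $\varphi$ almost surely for each fixed small $\varepsilon$.

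**Key words:** *blind deconvolution, fractional Brownian motion, inner functions, minimax risk, semiparametric efficiency.*

## 1 Introduction

This paper determines how accurately the Hurst parameter of a fractional Brownian motion $b_H$ can be recovered from the smoothed process
$$b_H^\varepsilon(u)=\int\varphi(x)\,b_H(u-\varepsilon x)\,dx.$$
The model is that of Berzin and León [1]. They take a $C^2$ density $\varphi$ supported in $[-1,1]$, observe $b_H^\varepsilon$ at two or more scales, and obtain regression estimators that are asymptotically Gaussian at the rate $\sqrt\varepsilon$. Their estimators make no use of $\varphi$. This suggests treating the kernel, which represents the measuring device, as an unknown parameter. It also raises the question of what can be done with a single device, that is, with one scale.

Efficient estimation of $H$ is well understood in models with finitely many parameters. See Dahlhaus [4] and Brouste and Fukasawa [2] for direct observations, and Chigansky and Kleptsyna [3] and Szymanski and Takabatake [13] for noisy ones. For time series whose short-memory factor ranges over a smoothness class, the parametric rate is lost [8], and analytic classes still cost a factor $\sqrt{\log n}$ [9]. Here the unknown factor $|\hat\varphi|^2$ is also infinite-dimensional, and it may vanish at infinitely many frequencies. We know of no earlier efficiency bound for this situation.

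We first show that with two scales there is no positive lower bound for the risk: for fixed small $\varepsilon$, the data determine $H$ exactly (Theorem 3.1). The statistical problem is therefore the one with a single scale, and our main result, Theorem 3.2, solves it. Suppose that $\varphi$ is supported in a known interval of length $a$, and put
$$\theta(s)=e^{-as}\int e^{sx}\varphi(x)dx\int e^{-sx}\varphi(x)dx\;\exp\Big(-\frac1\pi\int\frac{s\log|\hat\varphi(\lambda)|^2}{s^2+\lambda^2}d\lambda\Big).$$
Then the local asymptotic minimax risk is $\varepsilon/J(\varphi)$, where
$$J(\varphi)=\int_0^\infty\!\!\int_0^\infty\frac{\theta(s)\theta(t)}{s+t}\,ds\,dt,$$
and one estimator attains it at every $(H,\varphi)$. The supremum of $1/J(\varphi)$ is $a$, and the global minimax risk is equivalent to $a\varepsilon$, the width of the smoothing window (Theorem 3.3). For some common kernels $J(\varphi)=\infty$, so that the error is $o(\sqrt\varepsilon)$.

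The estimator rests on a simple observation. A fractional derivative of order $H+\frac12$ turns the smoothed process into a moving average of white noise. Whatever the kernel, the covariance of this average vanishes at lags greater than $a\varepsilon$. Related ideas in finite-dimensional models are the use of covariances beyond the moving average order [12] and of the autocorrelations of fractionally filtered data [11]. The main work is to show that these lags carry all the information. For this we build positive kernels that imitate a small fractional integration, and so hide a change in $H$.

Section 2 fixes the model and notation. The results are stated in Section 3 and proved in Section 4.

## 2 Hypothesis and notation

For a finite measure or an integrable function $\nu$, we write $\hat\nu(z)=\int e^{izx}\nu(dx)$. Its reflection is $\tilde\nu$, and its image under $x\mapsto cx$ is $\nu^{[c]}$. We normalize $\{b_H(t),t\in\mathbb R\}$ as in [1]. Thus, if $\nu$ has compact support and total mass zero,
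$$\operatorname{var}\Big[\int b_H\,d\nu\Big]=\frac1{2\pi}\int|\hat\nu(\lambda)|^2|\lambda|^{-1-2H}d\lambda.\tag{1}$$

Let $\Lambda$ be a known compact interval of length $a>0$. Let $\mathcal K$ be the set of square-integrable probability densities that vanish outside $\Lambda$. The *record at scale* $\varepsilon$ is
$$R_\varepsilon=\{\sigma(b_H^\varepsilon(u)-b_H^\varepsilon(0)),\ 0\le u\le1\}.$$
The scale is known, and the parameter is $(H,\varphi,\sigma)\in(0,1)\times\mathcal K\times(0,\infty)$.

Put $T=1/\varepsilon$. By self-similarity, after renaming $\sigma\varepsilon^H$ as $\sigma$, observing $R_\varepsilon$ amounts to observing the increments on $[0,T]$ of
$$Y=\sigma\,\varphi*b_H.$$
Their law is unchanged when $\varphi$ is translated. We therefore use the pseudodistance $d(\varphi,\varphi')=\inf_y\|\varphi-\varphi'(\cdot-y)\|_1$ and the neighbourhoods
$$\mathcal V_\delta(H,\varphi)=\{(H',\varphi',\sigma'):\ |H'-H|<\delta,\ d(\varphi,\varphi')<\delta\}.$$

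The following classical facts will be used. See [6] for the first two, [14] for the third and [7] for the fourth.

**(F1)** A bounded analytic function $f\not\equiv0$ on the upper half-plane is the product of an inner function and an outer function $F$. If $|f|$ is even on $\mathbb R$, we can take $\log F(is)=\frac1\pi\int\frac{s\log|f(\lambda)|}{s^2+\lambda^2}d\lambda$. If $f$ is entire, its inner factor is a Blaschke product times $e^{i\ell z}$, with $\ell\ge0$.

**(F2)** Multiplication by a bounded outer function maps the Fourier transforms of $L^2(\eta,\infty)$ onto a dense subset of the same space.

**(F3)** (Titchmarsh) If $f_1,f_2$ are nonzero, locally integrable and vanish near $-\infty$, then $\inf\operatorname{supp}(f_1*f_2)=\inf\operatorname{supp}f_1+\inf\operatorname{supp}f_2$.

**(F4)** (van Trees) Let a centered Gaussian vector have a nonsingular covariance that is $C^1$ in a real parameter $\gamma$, with Fisher information at most $\mathcal I$. For a $C^1$ prior density with compact support and Fisher information $\mathcal I_0$, the quadratic Bayes risk for $\gamma$ is at least $1/(\mathcal I+\mathcal I_0)$.

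Let $\mu\neq0$ be a finite positive measure carried by an interval of length $a$. Set $g_\mu(z)=\hat\mu(z)\hat\mu(-z)$, which equals $|\hat\mu|^2$ on $\mathbb R$. By (F1),
$$e^{iaz}g_\mu(z)=\Theta_\mu(z)G_\mu(z),\tag{2}$$
with $\Theta_\mu$ inner and $G_\mu$ outer. We define
$$\theta_\mu(s)=\Theta_\mu(is)=e^{-as}g_\mu(is)\exp\Big(-\frac1\pi\int\frac{s\log g_\mu(\lambda)}{s^2+\lambda^2}d\lambda\Big)\in(0,1],\tag{3}$$
$$J(\mu)=\int_0^\infty\!\!\int_0^\infty\frac{\theta_\mu(s)\theta_\mu(t)}{s+t}\,ds\,dt\in(0,\infty].$$
We agree that $1/\infty=0$. The letter $\mathbf C$ denotes a constant that may vary from line to line, and $\Rightarrow$ denotes convergence in law.

## 3 Results

### 3.1 Exact recovery

**Theorem 3.1** *1) For every $\varepsilon>0$, there is a measurable function of $(\varphi,R_\varepsilon)$ that equals $H$ almost surely, for every value of the parameter.*

*2) Let $c>1$, $\Lambda\cup c\Lambda\subset[-A,A]$ and $\varepsilon\le1/(14A+4)$. Let $R_\varepsilon$ and $R_{c\varepsilon}$ be formed from the same trajectory and the same parameter. There is a measurable function of $(R_\varepsilon,R_{c\varepsilon})$ that equals $(H,\varphi)$ almost surely, for every value of the parameter.*

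### 3.2 Estimation from one record

#### 3.2.1 The efficiency bound

The estimator $\hat H_\varepsilon$ below is defined in Section 3.2.3. It depends only on $R_\varepsilon$, $\varepsilon$ and $a$. Infima over $\check H$ are taken over all measurable functions of $R_\varepsilon$.

**Theorem 3.2** *Let $0<H<1$, $\varphi\in\mathcal K$ and $\sigma>0$.*

*1) As $\varepsilon\to0$,*
$$\frac1{\sqrt\varepsilon}(\hat H_\varepsilon-H)\Rightarrow\mathcal N\big(0,1/J(\varphi)\big).$$

*2) The risk satisfies*
$$\lim_{\delta\to0}\limsup_{\varepsilon\to0}\ \sup_{\mathcal V_\delta(H,\varphi)}\frac1\varepsilon\,\mathbb E_{H',\varphi',\sigma'}(\hat H_\varepsilon-H')^2\le\frac1{J(\varphi)}.$$

*3) For every $\delta>0$,*
$$\liminf_{\varepsilon\to0}\ \inf_{\check H}\sup_{\mathcal V_\delta(H,\varphi)}\frac1\varepsilon\,\mathbb E_{H',\varphi',\sigma'}(\check H-H')^2\ge\frac1{J(\varphi)}.$$
*This remains true when the supremum is restricted to kernels $\varphi'\in C^\infty(\mathbb R)$.*

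**Theorem 3.3** *We have*
$$\lim_{\varepsilon\to0}\ \inf_{\check H}\ \sup_{0<H<1,\ \varphi\in\mathcal K,\ \sigma>0}\ \frac1\varepsilon\,\mathbb E_{H,\varphi,\sigma}(\check H-H)^2=a,$$
*and $\hat H_\varepsilon$ attains this limit. The same holds for every class of kernels between $\mathcal K\cap C^\infty(\mathbb R)$ and $\mathcal K$.*

For the $C^2$ kernels of [1], the minimax risk from one record is thus equivalent to $2\varepsilon$. The bound on the support cannot be replaced by a moment condition, however strong.

**Corollary 3.1** *Let $w\ge0$ be continuous on $\mathbb R$ and let $M>w(0)$. Replace $\mathcal K$ by the set of all $C_c^\infty$ probability densities with $\int w\varphi\le M$. Then the minimax risk divided by $\varepsilon$ tends to infinity.*

#### 3.2.2 Values of the information

**Proposition 3.1** *Let $\varphi\in\mathcal K$.*

*1) $J(\varphi)\ge1/a$. If $\varphi$ is carried by an interval of length $a_0<a$, then $J(\varphi)\le1/(a-a_0)$.*

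*2) If $\varphi$ is a finite convolution of uniform densities on intervals whose lengths add up to $a_0\le a$, then $1/J(\varphi)=a-a_0$.*

*3) If $\Lambda=[0,a]$ and $\varphi(x)$ is proportional to $x^{p-1}(a-x)^{q-1}$, with $p,q\ge1$, then $J(\varphi)<\infty$ if and only if $|p-q|>1/2$.*

**Remark:** Take $a=2$. The information is infinite for the triangular kernel, which produces the second order increments in [1]. It is also infinite for the $C^2$ kernel proportional to $(1-x^2)_+^3$. At these kernels $\hat H_\varepsilon-H=o_p(\sqrt\varepsilon)$, although the estimator does not know the kernel.

#### 3.2.3 The estimator

Let $\mathcal Z$ be the space of real even $C_c^\infty$ functions whose support is disjoint from $[-a,a]$, and let $\mathcal C=\{\zeta^{(4)}:\zeta\in\mathcal Z\}$. By separability, we can fix linearly independent $\zeta_1,\zeta_2,\ldots\in\mathcal Z$ with the following property. Every $\chi\in\mathcal C$ is an $L^2$ limit of linear combinations of the $\zeta_j^{(4)}$, all supported in one compact set disjoint from $[-a,a]$.

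Given $K\ge1$, choose an even $C^\infty$ probability density $\kappa$ supported in $[-1/K,1/K]$. Take it so concentrated that
$$\chi_j=\kappa*\kappa*\zeta_j^{(4)}\in\mathcal C,\qquad j\le K.$$
Choose $L$ such that these functions are supported in $[-L+a,L-a]$. For $0\le h\le1$, define $k_{j,h}$ by $\hat k_{j,h}(\lambda)=|\lambda|^{1+2h}\hat\zeta_j(\lambda)$.

The process $U=\kappa''*Y$ is observed on $I=[1,T-1]$. Let $Q(h,x)\in\mathbb R^K$ have coordinates
$$Q_j(h,x)=\frac1{|I|}\int_I\int_Ik_{j,h}(s-t-x)\,U(s)U(t)\,ds\,dt.$$

As a pilot we apply the quadratic estimator of [1] to the record itself. Let $M(m)$ be the average of $\big(\int\kappa''(x)Y(t-mx)dx\big)^2$ over $t\in[m,T-m]$. With $m=T^{1/5}$, let $\bar H$ be the projection onto $[0,1]$ of $\log(M(2m)/M(m))/\log4$. Put
$$D^*=\partial_hQ(\bar H,0),\qquad V^*=2\int_{-L}^LQ(\bar H,x)Q(\bar H,x)^\top dx,$$
$$\alpha^*=\frac{(V^*)^{-1}D^*}{D^{*\top}(V^*)^{-1}D^*},\qquad \hat H^K=\bar H-\alpha^{*\top}Q(\bar H,0).\tag{4}$$
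We truncate $\hat H^K$ to $[-1,2]$, and set it equal to $1/2$ if it is undefined. It is invariant under multiplication of $Y$ by a nonzero constant. Finally, $\hat H_\varepsilon=\hat H^{K(T)}$, where $K(T)\to\infty$ is the deterministic function chosen after Lemma 4.3.

## 4 Proofs

### 4.1 Exact recovery

*Proof of Theorem 3.1, part 1.* Fix a nonzero real $u\in C_c^\infty(0,T)$. For $n\ge3$, the variable $X_n=\int u^{(n)}Y$ is a function of the record. By (1) it is centered Gaussian with variance $\sigma^2v_n(H)$, where
$$v_n(h)=\frac1{2\pi}\int|\lambda|^{2n-1-2h}|\hat u(\lambda)|^2g_\varphi(\lambda)\,d\lambda,\qquad0\le h\le2.$$
The function $|\hat u|^2g_\varphi$ is positive almost everywhere. Splitting the integral at $|\lambda|=R$ therefore gives $\limsup_nv_n(2)/v_n(1)\le R^{-2}$ for every $R$. Let $n_j$ be the first $n$ for which this ratio is at most $e^{-j}$. It is a measurable function of $\varphi$. Since $\log v_n$ is convex,
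$$\log v_{n_j}(h')-\log v_{n_j}(h)\le-j(h'-h),\qquad0\le h<h'\le1.$$
By the Borel–Cantelli lemma, $\log(X_{n_j}^2/v_{n_j}(H))=o(j)$ almost surely. Hence $X_{n_j}^2/v_{n_j}(h)$ tends to $0$ for $h<H$ and to $\infty$ for $h>H$. So $H$ is the supremum of the rationals $h\in(0,1)$ for which this sequence tends to $0$. □

For two scales we use the cross-relation method of blind channel identification [15]. The next lemma gives the uniqueness needed on a finite interval. Its first step is a continuous version of a familiar argument on linear recurrences [10].

**Lemma 4.1** *Let $\ell>0$ and $t_0\ge0$. Almost surely, no nonzero $k\in L^2[0,\ell]$ satisfies $k*b_H=0$ on $[t_0,t_0+3\ell]$.*

*Proof.* Consider the operator $B:k\mapsto(k*b_H)|_{[t_0,t_0+\ell]}$. The projection onto its null space is $\Pi=\lim_n(1+nB^*B)^{-1}$. Fix an orthonormal basis $(e_j)$ of $L^2[0,\ell]$. Let $k_0$ be the first nonzero $\Pi e_j$, or $0$ if there is none. Then $k_0$ is measurable with respect to $\{b_H(t),t\le t_0+\ell\}$.

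Suppose that some $k$ as in the statement exists. Then $k_0\ne0$. The continuous function $y=k_0*b_H$ vanishes on $[t_0,t_0+\ell]$, and $k*y=k_0*(k*b_H)$ vanishes on $[t_0+\ell,t_0+3\ell]$. Consequently $k*(y1_{[t_0+\ell,\infty)})=0$ on $(-\infty,t_0+3\ell]$. By (F3), $y(t_0+2\ell)=0$.

Now use the representation
$$b_H(t)=c_H\int\big[(t-x)_+^{H-1/2}-(-x)_+^{H-1/2}\big]dW(x).$$
Given $W$ up to time $t_0+\ell$, the variable $y(t_0+2\ell)$ is Gaussian with variance $c_H^2\int_0^\ell(k_0*x_+^{H-1/2})^2$. By (F3) this is positive when $k_0\neq0$. Thus $\{k_0\ne0,\ y(t_0+2\ell)=0\}$ is a null event. □

*Proof of Theorem 3.1, part 2.* We observe the increments on $[0,T]$ of $Y_1=\sigma\varphi*b_H$ and $Y_2=\sigma\varphi^{[c]}*b_H$. Write $\Delta y=y-y(\cdot-1)$. The data determine the bounded operator
$$L^2(\Lambda)\ni f\longmapsto\Delta(f^{[c]}*Y_1-f*Y_2)\in L^2[A+1,T-A].$$
The image of $f$ is $\sigma\,\Delta k*b_H$, where $k=f^{[c]}*\varphi-f*\varphi^{[c]}$. The function $\Delta k$ is supported in $[-2A,2A+1]$, an interval of length $\ell=4A+1$, and $T-2A-1\ge3\ell$.

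After a translation, Lemma 4.1 shows that almost surely every $f$ in the null space has $\Delta k=0$, and hence $k=0$. Then $(\hat f/\hat\varphi)(cz)=(\hat f/\hat\varphi)(z)$ near $0$, so $\hat f/\hat\varphi$ is constant. The null space is therefore $\mathbb R\varphi$. The projection onto it is a measurable function of the data, and $\varphi$ is its only element with integral one. Part 1 now gives $H$. □

### 4.2 The information $J$

*Proof of Proposition 3.1.* 1) We have $g_\varphi(is)\ge1$ by the Cauchy–Schwarz inequality, and $g_\varphi\le1$ on $\mathbb R$. So $\theta_\varphi(s)\ge e^{-as}$. If $\varphi$ is carried by an interval of length $a_0$, then (3) with $a_0$ in place of $a$ gives $\theta_\varphi(s)\le e^{-(a-a_0)s}$. It remains to note that $\iint e^{-b(s+t)}(s+t)^{-1}dsdt=1/b$.

2) For a uniform density of length $\ell$, we have $e^{i\ell z}g(z)=\big((1-e^{i\ell z})/(-i\ell z)\big)^2$. This function is outer, because $1-e^{i\ell z}$ and $-iz$ have positive real parts. Hence $\Theta_\varphi(z)=e^{i(a-a_0)z}$.

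3) Let $m=\min(p,q)$. The endpoint asymptotics of Laplace and Fourier integrals [5, Chapter II] give $g_\varphi(is)\asymp e^{as}s^{-p-q}$ and $g_\varphi(\lambda)=O(|\lambda|^{-2m})$ at infinity. When $p\ne q$ they give $g_\varphi(\lambda)\asymp|\lambda|^{-2m}$.

The Poisson integral of $\log|\lambda|$ at $is$ is $\log s$, and $\log g_\varphi$ is locally integrable. Thus, as $s\to\infty$, we get $\theta_\varphi(s)\asymp s^{-|p-q|}$. For $p=q$ the upper bound here is just $\theta_\varphi\le1$. If $|p-q|>1/2$, Hilbert's inequality gives $J\le\pi\int\theta_\varphi^2<\infty$. Otherwise the part of the double integral over $s\le t\le2s$ diverges. □

For $\chi,\chi'\in\mathcal C$, define
$$D_\mu(\chi)=\frac1\pi\int\log|\lambda|\,\hat\chi\,g_\mu\,d\lambda,\qquad V_\mu(\chi,\chi')=\frac1\pi\int\hat\chi\,\hat\chi'\,g_\mu^2\,d\lambda.$$
For $\chi\ne0$, put $\mathcal J_\mu(\chi)=D_\mu(\chi)^2/V_\mu(\chi,\chi)$. Both the upper and the lower bound rest on the following lemma.

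**Lemma 4.2** *1) $\sup_\chi\mathcal J_\mu(\chi)=J(\mu)$.*

*2) $\sup_\chi\inf_{\varphi\in\mathcal K}\mathcal J_\varphi(\chi)\ge1/a$.*

*Proof.* Let $\psi=\mu*\tilde\mu$, a symmetric measure on $[-a,a]$. Let $\chi_+=\chi1_{(0,\infty)}$ and $v=\chi_+*\psi\in C_c^\infty(0,\infty)$. Then $\chi*\psi=v+\tilde v$. Away from the origin, the Fourier transform of $\log|\lambda|$ is $-\pi/|x|$. Therefore
$$D_\mu(\chi)=-2\int_0^\infty\frac{v(x)}x\,dx,\qquad V_\mu(\chi,\chi)=4\|v\|_2^2.\tag{5}$$

1) Let $\xi=\chi_+(\cdot+a)$, which is supported in $(\eta,\infty)$ for some $\eta>0$. Define the real function $y\in L^2(\eta,\infty)$ by $\hat y=G_\mu\hat\xi$. By (2), $\hat v=\Theta_\mu\hat y$, so $\|v\|_2=\|y\|_2$. Put $\rho(x)=\int_0^\infty e^{-sx}\theta_\mu(s)ds$, so that $0<\rho(x)\le1/x$. Fubini's theorem gives
$$\int_0^\infty\frac{v(x)}xdx=\int_0^\infty\hat v(is)\,ds=\int_0^\infty\theta_\mu(s)\hat y(is)\,ds=\int_\eta^\infty\rho\,y.$$

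Fourth derivatives of functions in $C_c^\infty(\eta,\infty)$ are dense in $L^2(\eta,\infty)$, because a function orthogonal to them is a square-integrable polynomial. By (F2), the corresponding functions $y$ are dense too. The supremum of $\mathcal J_\mu$ over these $\chi$ is thus $\int_\eta^\infty\rho^2$. As $\eta\to0$, it increases to $\int_0^\infty\rho^2=J(\mu)$.

2) For $\mu=\varphi\in\mathcal K$, we have $\|v\|_2\le\|\chi_+\|_2$ and $\int v(x)x^{-1}dx=\int\chi_+\omega$, where $\omega(x)=\int(x+t)^{-1}\psi(dt)$. For $x>a$,
$$\frac1x\le\omega(x)\le\frac1{x-a},$$
the first inequality being Jensen's. Let $\chi_+$ tend to $1/x$ in $L^2(a+\eta,\infty)$. Then $\liminf\,\inf_\varphi\mathcal J_\varphi(\chi)\ge1/(a+\eta)$, and $\eta$ is arbitrary. □

### 4.3 The upper bounds

For fixed $K$, write
$$D=(D_\varphi(\chi_j))_{j\le K},\qquad V=(V_\varphi(\chi_j,\chi_l))_{j,l\le K}.$$
We have $g_\varphi\le1$ on $\mathbb R$, and $g_\varphi\ge\cos1$ on $[-1/a,1/a]$. The $\hat\chi_j$ are linearly independent entire functions. Hence $D$, $V$ and $V^{-1}$ are bounded uniformly over $\mathcal K$. The number $J_K(\varphi)=D^\top V^{-1}D$ is the maximum of $\mathcal J_\varphi$ on the span of $\chi_1,\dots,\chi_K$.

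As $K\to\infty$, any nonzero $\chi\in\mathcal C$ is an $L^2$ limit of elements of these spans, supported in one compact set disjoint from $[-a,a]$. By (5), the values of $D_\varphi$ and $V_\varphi$ converge uniformly in $\varphi$. Also $\inf_\varphi V_\varphi(\chi,\chi)>0$. Thus
$$\mathcal J_\varphi(\chi)-o(1)\le J_K(\varphi)\le J(\varphi)\qquad(K\to\infty),\tag{6}$$
uniformly over $\mathcal K$. By Lemma 4.2, there is $K_0$ such that $J_K\ge1/(2a)$ on $\mathcal K$ for all $K\ge K_0$.

**Lemma 4.3** *Fix $K\ge K_0$. As $T\to\infty$, uniformly in $(H,\varphi,\sigma)$,*
$$T\,\mathbb E(\hat H^K-H)^2-1/J_K(\varphi)\to0,$$
*and the Lévy distance between the law of $\sqrt T(\hat H^K-H)$ and $\mathcal N(0,1/J_K(\varphi))$ tends to zero.*

*Proof.* We may take $\sigma=1$. All constants below are independent of $H\in(0,1)$ and $\varphi\in\mathcal K$.

*Step 1: means.* The process $U$ is stationary, and its covariance $r$ satisfies $\hat r=|\lambda|^{3-2H}\hat\kappa^2g_\varphi$. Since $|g_\varphi'|\le a$, the functions $\hat r$ and $\partial_h^n\hat k_{j,h}$, $n\le3$, are bounded in $L^1$, in $L^\infty$ and in the Sobolev space $W^{1,2}$. In particular,
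$$\|(1+|x|)r\|_2+\|(1+|x|)\partial_h^nk_{j,h}\|_2\le\mathbf C.\tag{7}$$
Put
$$q_j(h,x)=k_{j,h}*r(x)=\frac1{2\pi}\int|\lambda|^{2(h-H)}\hat\chi_j(\lambda)g_\varphi(\lambda)e^{-i\lambda x}d\lambda.$$
Its first three derivatives in $h$ are bounded, by (7). The function $q_j(H,\cdot)=\chi_j*\varphi*\tilde\varphi$ vanishes at $0$ and outside $[-L,L]$. Therefore
$$q(H,0)=0,\qquad\partial_hq(H,0)=D,\qquad2\int_{-L}^Lq(H,x)q(H,x)^\top dx=V.\tag{8}$$

*Step 2: fluctuations.* Let $k=\partial_h^nk_{j,h}$ and $Z=\partial_h^nQ_j(h,x)$, with $n\le3$. Then
$$|\mathbb EZ-\partial_h^nq_j(h,x)|\le\frac1{|I|}\int|u\,r(u)\,k(u-x)|\,du\le\frac{\mathbf C}T,\tag{9}$$
$$\operatorname{var}Z\le\frac2{|I|}\|\hat r\|_\infty^2\|k\|_2^2\le\frac{\mathbf C}T.$$
All $L^p$ norms are equivalent on the second Wiener chaos. Using $\sup_{[0,1]}|f|\le\int_0^1(|f|+|f'|)$ and Minkowski's inequality, we find that
$$\Xi=\max_{n\le2}\sup_h|\partial_h^n(Q-q)(h,0)|+\sup_h\|(Q-q)(h,\cdot)\|_{L^2[-L,L]}$$
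satisfies $\|\Xi\|_{L^p(\Omega)}\le\mathbf C_pT^{-1/2}$ for every $p<\infty$.

*Step 3: the pilot.* The process $t\mapsto m^{-H}\int\kappa''(x)Y(m(t-x))dx$ is stationary. The Fourier transform of its covariance is $|\lambda|^{3-2H}\hat\kappa^2(\lambda)g_\varphi(\lambda/m)$, and $|g_\varphi(\lambda/m)-1|\le a^2\lambda^2/m^2$. Let $C_H=\frac1{2\pi}\int|\lambda|^{3-2H}\hat\kappa^2$, which is bounded away from $0$ and $\infty$. For $m=T^{1/5}$ and $m=2T^{1/5}$, we obtain
$$\|m^{-2H}M(m)-C_H\|_{L^p(\Omega)}\le\mathbf C_p\big(m^{-2}+\sqrt{m/T}\big)\le\mathbf C_pT^{-2/5}.$$
By Markov's inequality, the event
$$\Omega_T=\{|\bar H-H|\le T^{-1/3},\ \Xi\le T^{-1/3}\}$$
has probability $1-O(T^{-2})$.

*Step 4: linearization.* Let $\alpha=V^{-1}D/J_K(\varphi)$. On $\Omega_T$, (8) shows that $D^*-D$, $V^*-V$ and $Q(H,0)$ are $O(T^{-1/3})$. Hence so is $\alpha^*-\alpha$. Taylor's formula gives
$$Q(\bar H,0)=Q(H,0)+(\bar H-H)D^*+O(T^{-2/3}).$$
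Since $\alpha^{*\top}D^*=1$, (4) yields $\hat H^K-H=-\alpha^\top Q(H,0)+O(T^{-2/3})$ on $\Omega_T$. The truncation is inactive there for large $T$. Off $\Omega_T$ we use the boundedness of $\hat H^K$ and the Cauchy–Schwarz inequality. Altogether,
$$\|\hat H^K-H+\alpha^\top Q(H,0)\|_{L^2(\Omega)}=O(T^{-2/3}).\tag{10}$$

*Step 5: the main term.* Let $Z=\alpha^\top Q(H,0)$ and $k=\sum_j\alpha_jk_{j,H}$. By (8) and (9), $\mathbb EZ=O(1/T)$. Moreover,
$$\operatorname{var}Z=\frac2{|I|^2}\int_{I^4}k(t_1-t_2)r(t_2-t_3)k(t_3-t_4)r(t_4-t_1)\,dt.$$
Fix $u_i=t_i-t_{i+1}$ for $i\le3$. The proportion of $t_1\in I$ for which some $t_i$ leaves $I$ is at most $(\sum|u_i|/|I|)^{1/3}$. By (7), $k$ and $r$ are bounded in $L^1((1+|x|)^{1/3}dx)$, and $r$ is also uniformly bounded. Hence
$$T\operatorname{var}Z=2\|k*r\|_2^2+O(T^{-1/3})=\frac1{J_K(\varphi)}+O(T^{-1/3}).$$
Finally, $\sqrt T(Z-\mathbb EZ)=\sum_i\ell_i(N_i^2-1)$ with independent standard Gaussian variables $N_i$, and
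$$\max_i|\ell_i|\le\sqrt T\,|I|^{-1}\|\hat k\|_\infty\|\hat r\|_\infty\le\mathbf CT^{-1/2}.$$
Lyapunov's theorem applies along any sequence of parameters. With (10), this proves the lemma. □

Choose an increasing sequence $T_K\to\infty$ such that both errors in Lemma 4.3 are at most $1/K$ for $T\ge T_K$. Set $K(T)=\max\{K\ge K_0:T_K\le T\}$, and $K(T)=K_0$ if this set is empty.

*Proof of Theorem 3.2, parts 1 and 2.* By (6) and Lemma 4.2, $J_{K(T)}(\varphi)\to J(\varphi)$, which gives part 1.

For fixed $\chi$, the map $\varphi\mapsto\mathcal J_\varphi(\chi)$ is continuous for $d$, because $\|g_\varphi-g_{\varphi'}\|_\infty\le2d(\varphi,\varphi')$. By (6), the left-hand side in part 2 is at most $1/\mathcal J_\varphi(\chi)$. Optimizing over $\chi$ with Lemma 4.2 completes the proof. □

### 4.4 The lower bound

In this section we take $\Lambda=[0,a]$, as we may by translation.

#### 4.4.1 An information inequality

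The spectral densities involved may have zeros and may decay very fast. We therefore prove directly the half of Whittle's formula that we need.

**Lemma 4.4** *Let $(H-\gamma,\varphi_\gamma,\sigma_\gamma)$, $0<\gamma<\gamma_0$, be parameters for $Y$, with $0<H<1$, and put*
$$f_\gamma(\lambda)=\sigma_\gamma^2|\lambda|^{-1-2(H-\gamma)}g_{\varphi_\gamma}(\lambda).$$
*Suppose that, for almost every $\lambda$, $S_\gamma(\lambda)=\partial_\gamma\log f_\gamma(\lambda)$ exists and extends continuously to $\gamma\in[0,\gamma_0)$. Suppose also that*
$$|S_\gamma(\lambda)|\le\mathbf C(1+|\log|\lambda||)\ \text{ for }|\lambda|\le1,\qquad|S_\gamma(\lambda)|\le\mathbf C|\lambda|^{-2/3}\ \text{ for }|\lambda|\ge1.\tag{11}$$
*Then*
$$\liminf_{T\to\infty}\ \inf_{\check H}\sup_\gamma\ T\,\mathbb E_\gamma(\check H-H+\gamma)^2\ge4\pi/\|S_0\|_2^2.$$

*Proof.* We may decrease $\gamma_0$, so assume that $h=H-\gamma\in[H/2,H]$. Let $(t_j)$ be a dense sequence of distinct points of $(0,T]$. The vector $(Y(t_j)-Y(0))_{j\le n}$ has a nonsingular covariance, which is $C^1$ in $\gamma$ by (1) and (11). Let $\mathcal I_n(\gamma)$ be its Fisher information.

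Fix $\gamma$. Choose linear combinations $\int Yd\nu_j$, $j\le n$, of its coordinates that are independent and standard Gaussian under $\gamma$. Let $u_j$ be the primitive of $\sigma_\gamma\varphi_\gamma*\nu_j$ supported in $[0,T']$, where $T'=T+a$. By (1), the functions $e_j=(2\pi)^{-1/2}|\lambda|^{1/2-h}\hat u_j$ are orthonormal in $L^2(\mathbb R)$. Bessel's inequality gives
$$\mathcal I_n(\gamma)=\frac12\sum_{j,l}\Big|\int S_\gamma e_j\bar e_l\Big|^2\le\frac12\int S_\gamma^2\sum_j|e_j|^2.$$

Given $\eta>0$, take $\tau\in C_c^\infty$ equal to $1$ on $[0,1]$, with $\|\tau\|_2^2<1+\eta$. Since $u_j=\tau(\cdot/T')u_j$,
$$e_j(\lambda)=\frac{T'}{2\pi}\int e_j(\xi)\,|\lambda/\xi|^{1/2-h}\,\hat\tau(T'(\lambda-\xi))\,d\xi.$$
A second use of Bessel's inequality yields $\sum_j|e_j(\lambda)|^2\le T'N_h(T'\lambda)$, where
$$N_h(x)=\frac1{4\pi^2}\int|x/y|^{1-2h}|\hat\tau(x-y)|^2dy.$$
Because $\hat\tau$ is a Schwartz function, $N_h(x)\to\|\tau\|_2^2/(2\pi)$ as $|x|\to\infty$. On bounded sets, $N_h(x)\le\mathbf C|x|^{1-2h}$. Both statements are uniform in $h\in[H/2,H]$. Splitting the integral at $|\lambda|=R/T'$, with $R$ large, and using (11), we get
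$$\mathcal I_n(\gamma)\le\frac{(1+\eta)T'}{4\pi}\|S_\gamma\|_2^2+\mathbf C\log^2T,$$
with $\mathbf C$ independent of $n$ and $\gamma$.

Apply (F4) with a fixed prior on $(0,\gamma_0)$ of finite Fisher information. By martingale convergence, the Bayes risks converge as $n\to\infty$ to the Bayes risk for the whole record. Now let $T\to\infty$, then $\eta\to0$, then $\gamma_0\to0$. In the last step $\|S_\gamma\|_2\to\|S_0\|_2$ by dominated convergence. □

#### 4.4.2 Approximation of the kernel

Positivity may forbid many perturbations of $\varphi$. We move to a nearby measure at which it does not, while increasing $J$ by an arbitrarily small amount.

**Lemma 4.5** *Let $\varphi\in\mathcal K$, with $0\in\operatorname{supp}\varphi$ and $J(\varphi)<\infty$, and let $\eta>0$. There is a measure $\mu=t\delta_0+p$, with $t>0$, $p\in C^1[0,a]$ and $\min p>0$, such that:*

*(i) $t+\|p-\varphi\|_1<\eta$ and $J(\mu)<J(\varphi)+\eta$;*

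*(ii) $\inf_{\mathbb R}|\hat\mu|>0$;*

*(iii) if $\chi\in L^2(\mathbb R)$ is even and $\mu*\chi=0$ on $[0,a]$, then $\chi=0$ on $[-a,a]$.*

*Proof.* For $c<1$, (2) gives $\theta_{\varphi^{[c]}}(s)=e^{-(1-c)as}\theta_\varphi(cs)$. Hence $J(\varphi^{[c]})\le J(\varphi)/c$, while $\varphi^{[c]}\to\varphi$ in $L^1$ as $c\to1$. We may thus assume that $\varphi$ is supported in $[0,a-2\ell]$ for some $\ell>0$.

Take $C^1$ probability densities $\varphi_n\to\varphi$ in $L^1$, supported in $[0,a-\ell]$. Set
$$p_n=\varphi_n+n^{-1}1_{[0,a]},\qquad\mu_n=t_n\delta_0+p_n,\qquad t_n\in[1/n,2/n].$$

*Choice of $t_n$.* A real zero of $\hat\mu_n$ is a zero of the sine transform of $p_n$, which is a nonzero entire function. Since also $\hat\mu_n\to t_n$ at infinity, (ii) fails for only countably many values of $t_n$. The map in (iii) acts on $L^2[0,a]$ as $t_n$ times the identity plus the compact operator
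$$\chi\mapsto\int_0^ap_n(y)\chi(|\cdot-y|)\,dy.$$
So (iii) also fails for only countably many values. We choose $t_n$ outside these two sets. It remains to prove that $\limsup J(\mu_n)\le J(\varphi)$.

*Domination.* Let $F_n$ and $F$ be the outer factors of $\hat\mu_n$ and $\hat\varphi$. Then
$$\theta_{\mu_n}(s)=\frac{e^{-as}\hat\mu_n(is)\hat\mu_n(-is)}{F_n(is)^2},\qquad F_n(is)\ge\hat\mu_n(is).\tag{12}$$
As $0\in\operatorname{supp}\varphi$, there is $c_0>0$ with $\mu_n[0,\ell/2]\ge c_0$ for large $n$. Hence
$$\hat\mu_n(is)\ge\max\Big(c_0e^{-\ell s/2},\frac1n\Big),\qquad e^{-as}\hat\mu_n(-is)\le e^{-\ell s}+\frac1{ns}+\frac{2e^{-as}}n.$$
Together with $\theta_{\mu_n}\le1$, this gives $\theta_{\mu_n}(s)\le\mathbf C/(1+s)$, uniformly in $n$.

*Pointwise bound.* By (F1), $\hat\varphi=BF$ with $B$ a Blaschke product. There is no exponential factor because $0\in\operatorname{supp}\varphi$. Let $z_1,\dots,z_m$ be any finite collection of zeros of $B$, counted with multiplicity. Since $\hat\mu_n\to\hat\varphi$ locally uniformly in $\mathbb C$, Hurwitz's theorem provides zeros $z_{j,n}\to z_j$ of $\hat\mu_n$. Thus
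$$F_n(is)\ge\hat\mu_n(is)\prod_{j\le m}\Big|\frac{is-\bar z_{j,n}}{is-z_{j,n}}\Big|.$$
Let $n\to\infty$, and then exhaust the zeros of $B$. We obtain
$$\liminf_nF_n(is)\ge\hat\varphi(is)/|B(is)|=F(is).$$
By (12), $\limsup\theta_{\mu_n}(s)\le\theta_\varphi(s)$. The function $[(1+s)(1+t)(s+t)]^{-1}$ is integrable on $(0,\infty)^2$, so the reverse Fatou lemma concludes the proof. □

#### 4.4.3 Nearly least favourable families

*Proof of Theorem 3.2, part 3.* We may assume that $J(\varphi)<\infty$ and, after a translation, that $0\in\operatorname{supp}\varphi$. Fix $0<\eta<\min(\delta,1)/5$ and take $\mu=t\delta_0+p$ from Lemma 4.5.

*Step 1: the family.* We replace the atom by a truncated kernel of fractional integration. Let $\dot p\in C^1[0,a]$ be a real function, to be chosen in Step 2. Put
$$m_\gamma(x)=\frac{x^{\gamma-1}}{\Gamma(\gamma)}1_{(0,a)}(x),\qquad m_0=\delta_0,\qquad\mu_\gamma=t\,m_\gamma+p+\gamma\dot p.$$
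For small $\gamma>0$, $\mu_\gamma$ is a positive integrable function on $(0,a)$. Define
$$A_\gamma(\lambda)=(-i\lambda)^\gamma\hat\mu_\gamma(\lambda),\qquad S_\gamma=\partial_\gamma\log|A_\gamma|^2.$$

We check (11). The formula
$$\hat m_\gamma(\lambda)=\frac{a^\gamma}{\Gamma(1+\gamma)}+\frac1{\Gamma(\gamma)}\int_0^ax^{\gamma-1}(e^{i\lambda x}-1)dx$$
shows that $\hat\mu_\gamma$ is $C^1$ in $\gamma\in[0,1/4]$, with bounded derivative for $|\lambda|\le1$. By (ii), the first bound in (11) holds for small $\gamma$. The formula also shows that $\dot m=\partial_\gamma\hat m_\gamma|_{\gamma=0}$ is the Fourier transform of a distribution supported in $[0,a]$.

For $|\lambda|\ge1$ we use instead
$$(-i\lambda)^\gamma\hat m_\gamma(\lambda)=1-\frac{(-i\lambda)^\gamma}{\Gamma(\gamma)}\int_a^\infty x^{\gamma-1}e^{i\lambda x}dx.$$
Integration by parts shows that the last integral, its derivative in $\gamma$, and the Fourier transforms of $p$ and $\dot p$ are all $O(1/|\lambda|)$. Hence
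$$|\partial_\gamma A_\gamma(\lambda)|\le\mathbf C|\lambda|^{\gamma-1}(1+\log|\lambda|)\le\mathbf C|\lambda|^{-2/3}.$$
Since $A_0=\hat\mu$ is bounded away from zero, the second bound in (11) follows for small $\gamma$. At $\gamma=0$,
$$S_0=S^\circ+2\operatorname{Re}\big(\widehat{\dot p}/\hat\mu\big),\qquad S^\circ=2\log|\lambda|+2t\operatorname{Re}(\dot m/\hat\mu).$$
The case $\dot p=0$ shows that $S^\circ\in L^2$.

*Step 2: choice of $\dot p$.* We work in the Hilbert space of real even $L^2$ functions. Let $\mathcal T$ be the subspace of the functions $2\operatorname{Re}(\widehat{\dot p}/\hat\mu)$, with $\dot p\in C^1[0,a]$.

Since $g_\mu$ is bounded above and away from zero, any $e\in\mathcal T^\perp$ can be written $e=g_\mu\hat\chi$, with $\chi\in L^2$ real and even. By Plancherel's identity, orthogonality to $\mathcal T$ means that $\int_0^a\dot p\,(\mu*\chi)=0$ for all $\dot p$. By (iii), $\chi$ vanishes on $[-a,a]$. Consequently $\mathcal T^\perp$ lies in the closure of $\{g_\mu\hat\chi:\chi\in\mathcal C\}$.

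Now let $\chi\in\mathcal C$. The function $g_\mu\dot m/\hat\mu=\dot m\,\overline{\hat\mu}$ is the Fourier transform of a distribution supported in $[-a,a]$. Its integral against $\hat\chi$ therefore vanishes, and
$$\int S^\circ g_\mu\hat\chi=2\pi D_\mu(\chi),\qquad\|g_\mu\hat\chi\|_2^2=\pi V_\mu(\chi,\chi).$$
Lemma 4.2 gives $\operatorname{dist}(S^\circ,\mathcal T)^2\le4\pi J(\mu)$. We can thus fix $\dot p$ such that
$$\|S_0\|_2^2\le4\pi\big(J(\varphi)+2\eta\big).$$

*Step 3: smooth densities.* Let $c\in(1-\eta,1)$, and let $\beta$ be a $C^\infty$ probability density supported in $[0,(1-c)a]$. Take $c$ so close to $1$ that $\|\beta*\varphi^{[c]}-\varphi\|_1<\eta$. Define
$$\varphi_\gamma=\frac{\beta*\mu_\gamma^{[c]}}{\hat\mu_\gamma(0)}\in\mathcal K\cap C^\infty(\mathbb R),\qquad\sigma_\gamma=c^\gamma\hat\mu_\gamma(0).$$
For small $\gamma>0$ we have $\|\mu_\gamma-\varphi\|_1<2\eta$, and so $\|\varphi_\gamma-\varphi\|_1<5\eta<\delta$. Thus $(H-\gamma,\varphi_\gamma,\sigma_\gamma)\in\mathcal V_\delta(H,\varphi)$ for small $\gamma$. For this family,
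$$f_\gamma(\lambda)=|\lambda|^{-1-2H}|\hat\beta(\lambda)|^2|A_\gamma(c\lambda)|^2,$$
so $\partial_\gamma\log f_\gamma(\lambda)=S_\gamma(c\lambda)$. Lemma 4.4 gives the lower bound
$$\frac{4\pi c}{\|S_0\|_2^2}\ge\frac{1-\eta}{J(\varphi)+2\eta}.$$
Letting $\eta\to0$ finishes the proof. □

### 4.5 The minimax risk

*Proof of Theorem 3.3.* By (6) and part 2 of Lemma 4.2, $\liminf_K\inf_{\mathcal K}J_K\ge1/a$. The choice of $K(T)$ then shows that the maximal risk of $\hat H_\varepsilon$ is at most $(a+o(1))\varepsilon$.

Conversely, take $\varphi$ carried by a subinterval of length $a_0<a$. Part 3 of Theorem 3.2 and Proposition 3.1 bound the minimax risk from below by $(a-a_0+o(1))\varepsilon$, even over $C^\infty$ kernels. Let $a_0\to0$. □

*Proof of Corollary 3.1.* Fix a smooth density $\varphi$ supported in $[-1/2,1/2]$ with $\int w\varphi<M$. Take $\Lambda=[-a/2,a/2]$ with $a>1$. If $\varphi'\in\mathcal K$ and $d(\varphi,\varphi')<\delta<1$, some translate of $\varphi'$ is within $L^1$ distance $\delta$ of $\varphi$ and is supported in $[-2a,2a]$. For small $\delta$ this translate satisfies the moment constraint, and it gives the record the same law as $\varphi'$ does.

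By part 3 of Theorem 3.2 and Proposition 3.1, the lower limit of the normalized minimax risk is at least $a-1$. Since $a$ is arbitrary, the corollary follows. □

**Final remark:** The lower bounds remain valid for any data computed from the single record, for instance by sampling it or by adding independent noise of known law. The upper bounds and Theorem 3.1 use the continuous noiseless record, and we make no claim about them for sampled or noisy data. We have not tried to optimize the growth of $K(T)$.

## References

[1] C. Berzin and J. R. León. Estimating the Hurst parameter. *Stat. Inference Stoch. Process.*, 10(1): 49–73, 2007.

[2] A. Brouste and M. Fukasawa. Local asymptotic normality property for fractional Gaussian noise under high-frequency observations. *Ann. Statist.*, 46: 2045–2061, 2018.

[3] P. Chigansky and M. Kleptsyna. Estimation of the Hurst parameter from continuous noisy data. arXiv:2205.11092, 2022.

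[4] R. Dahlhaus. Efficient parameter estimation for self-similar processes. *Ann. Statist.*, 17: 1749–1766, 1989.

[5] A. Erdélyi. *Asymptotic Expansions*. Dover, 1956.

[6] J. B. Garnett. *Bounded Analytic Functions*. Academic Press, 1981.

[7] R. D. Gill and B. Y. Levit. Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli*, 1: 59–79, 1995.

[8] L. Giraitis, P. M. Robinson and A. Samarov. Rate optimal semiparametric estimation of the memory parameter of the Gaussian time series with long-range dependence. *J. Time Ser. Anal.*, 18: 49–60, 1997.

[9] A. Iouditsky, E. Moulines and P. Soulier. Adaptive estimation of the fractional differencing coefficient. *Bernoulli*, 7: 699–731, 2001.

[10] J. L. Massey. Shift-register synthesis and BCH decoding. *IEEE Trans. Inform. Theory*, 15: 122–127, 1969.

[11] L. Mayoral. Minimum distance estimation of stationary and non-stationary ARFIMA processes. *Econom. J.*, 10: 124–148, 2007.

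[12] P. Stoica, T. Söderström and B. Friedlander. Optimal instrumental variable estimates of the AR parameters of an ARMA process. *IEEE Trans. Automat. Control*, 30: 1066–1074, 1985.

[13] G. Szymanski and T. Takabatake. Asymptotic efficiency for fractional Brownian motion with general noise. arXiv:2311.18669, 2023.

[14] E. C. Titchmarsh. The zeros of certain integral functions. *Proc. London Math. Soc. (2)*, 25: 283–302, 1926.

[15] G. Xu, H. Liu, L. Tong and T. Kailath. A least-squares approach to blind channel identification. *IEEE Trans. Signal Process.*, 43: 2982–2993, 1995.
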